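# Perfect hiding and PPAD hardness from a random oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a hash function, computable in worst-case polynomial time with an oracle, that maps uniform inputs to *exactly* uniform outputs for every oracle, and that is collision resistant against classical queries when the oracle is random. In the random oracle model, this gives non-interactive perfectly hiding commitments, and interactive perfect zero-knowledge arguments for NP. From an arbitrary one-way function we obtain perfectly hiding interactive commitments whose sender runs in expected polynomial time and fails to open with exponentially small probability.

The worst-case construction is exact because of a signed counting identity, and its cancellations can be arranged into a directed graph. We deduce that PPAD, the class for which computing a Nash equilibrium is complete, is hard on average for classical algorithms relative to a random oracle. No computational assumption is needed. To our knowledge, this was previously known only under additional assumptions, such as the hardness of #SAT.

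## 1 Introduction

A sampler is perfect if its output follows the target distribution with no error at all. Göbel, Liu, Manurangsi and Pappik [GLMP24] showed that perfection is often cheap: an exponentially small error can be cancelled by an exponentially slow correction that is almost never run. Their samplers are efficient in expectation. They ask whether the stronger, worst-case notion of efficiency can be reached, and they point to zero knowledge and privacy as areas where exactness matters.

We study this issue for the basic sampling task behind zero knowledge. In a *commitment scheme*, a sender who holds a bit $b$ samples a message, and later opens it by revealing its coins. The scheme is *binding* if it is infeasible to open one message to both bits. It is *statistically hiding* if the message distributions for $b=0$ and $b=1$ are close, and *perfectly hiding* if they are equal.

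Statistical hiding needs no structure. It follows from collision-resistant hashing [HM96], and even from any one-way function [HNORV09]. The classical perfectly hiding schemes start from an object with an exact symmetry, such as a group [Ped91] or a one-way permutation [NOVY98]. A random function has no such symmetry, and two results warn against trying to create one. Against adversaries limited only in their number of queries, a random oracle does not yield one-way permutations [Rud88, KSS11]. Also, an oracle separates statistical from perfect zero-knowledge proofs with worst-case polynomial-time simulators [BCHTV17]. This raises the following question.

> Can an unstructured source of hardness give two distributions that are exactly equal, when it is infeasible to find coins on which their samplers agree?

The question has a counterpart in complexity theory. If the distributions are equal, then every opening of $0$ is matched by an opening of $1$, so finding one is a total search problem whose totality comes from exact counting. The central class of this kind is PPAD [Pap94], for which computing a Nash equilibrium is complete [DGP09, CDT09].

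Hardness of PPAD is known from obfuscation [BPR15] and from subexponential learning with errors [JKKZ21], among other structured assumptions. Choudhuri et al. [CHK+19] proved hardness relative to a random oracle, assuming in addition that #SAT is hard. Bitansky and Gerichter [BG20] proved an unconditional random oracle lower bound for the local search class PLS. We are not aware of such a bound for PPAD. Rosen, Segev and Shahaf [RSS17] showed that hard instances built from one-way functions in a black-box way must have nearly exponentially many solutions.

### 1.1 Our contributions

We answer the question affirmatively. All oracle queries in this paper are classical.

**Theorem 1 (Main theorem).** *There is a deterministic polynomial-time oracle algorithm computing functions*
$$F_n^{\mathcal O}:\{0,1\}\times\{0,1\}^{N}\to\{0,1\}^{\ell},\qquad N=\Theta(n^3\log n),\quad \ell=\Theta(n^2\log n),$$
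*with the following properties.*

1. *For every oracle $\mathcal O$, every $n$ and every bit $b$, if $r$ is uniform then $F_n^{\mathcal O}(b,r)$ is exactly uniform on $\{0,1\}^\ell$.*
2. *For a random oracle and all large $n$, an algorithm making $2^n$ queries finds two distinct inputs with the same image with probability at most $2^{-n^2/2}$.*

Sending $F_n^{\mathcal O}(b,r)$ is therefore a one-message, perfectly hiding commitment to $b$. It stays perfectly hiding whichever concrete function replaces the oracle. The theorem also shows that a random oracle yields exactly regular collision-resistant functions, although it yields no one-way permutations.

The construction has no slow branch. We split $b$ into shares, hash each share to one bit, and publish a digest of these bits. The indicator of each value of the digest is a *signed* sum of events, each of which involves too few shares to depend on $b$. An adversary cannot use this expansion, and has to control almost all of the shares to hit a prescribed digest.

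#### Applications

The most significant consequence comes from pairing off the positive and negative terms of the signed sum.

**Theorem 2.** *There are polynomial-time oracle algorithms that define, for every oracle $\mathcal O$ and every $\sigma\in\{0,1\}^n$, an instance $I_\sigma^{\mathcal O}$ of the PPAD-complete problem End-of-Line. For a random oracle the following hold.*

1. *For all large $n$ and every $\sigma$, an algorithm making $2^n$ queries solves $I_\sigma^{\mathcal O}$ with probability at most $2^{-n^2/2}$.*
2. *With probability one, for all large $n$, every classical oracle circuit with at most $2^{n/4}$ wires solves fewer than a $2^{-n/2}$ fraction of the instances with $\sigma\in\{0,1\}^n$. The circuit may depend on $\mathcal O$.*

*In particular, $\mathrm{PPAD}^{\mathcal O}\not\subseteq\mathrm{FP}^{\mathcal O}$ with probability one.*

If efficiency in expectation is enough, then the rare correction of [GLMP24] can be adapted to interactive protocols, and the random oracle is not needed.

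**Theorem 3.** *If one-way functions exist, then there is a perfectly hiding, computationally binding interactive bit commitment scheme. The receiver runs in polynomial time. The sender runs in expected polynomial time and is unable to open with probability at most $2^{-n}$.*

Both commitment schemes give perfect zero-knowledge arguments for NP. The precise guarantees are in Corollary 10.

#### Earlier ideas that we use

The closest work is that of Yamakawa and Zhandry [YZ22]. They hash the symbols of a folded Reed–Solomon codeword to bits and deduce classical one-wayness from list recovery. Lemma 9 is their argument, adapted to our digest. The list recovery bound is due to Guruswami and Rudra [GR08], building on Parvaresh and Vardy [PV05].

We use Shamir's secret sharing [Sha79] and the principle that low-degree functions of the shares reveal nothing (see [BIVW16]). Our three-share gadget was suggested by a three-party process without causal order of Baumeler, Feix and Wolf [BFW14]. Reducing a list of possible openings to one by a random challenge appears in [BDRV18, KNY18, BGKS20], and we derive the challenge as in [FS86].

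The passage from an identity to a graph is the involution principle of Garsia and Milne [GM81]. Göös et al. [GHJ+22] established the general correspondence between such identities and PPAD in the query model.

Our new ingredient is a digest that is exactly independent of the secret for every oracle and is still hard to invert.

### 1.2 Research directions

We do not obtain worst-case efficiency from an arbitrary one-way function. A black-box construction that is perfectly hiding and perfectly correct for every function would base the hardness of a total search problem on one-way functions, so the barriers of [RSS17] are relevant.

Theorems 1 and 2 are relativized statements. Replacing the oracle by a concrete hash function gives explicit End-of-Line instances, and hence explicit games, but their hardness is then a heuristic. We also claim nothing about quantum queries, with which the related function of [YZ22] can be inverted. Finally, we have not optimized any parameters.

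### 1.3 Organization

Section 2 contains definitions. Section 3 gives both commitment schemes, proves Theorem 3, and proves the exactness claim of Theorem 1. Section 4 proves the list recovery bound. Section 5 completes the proof of Theorem 1 and treats zero knowledge. Section 6 proves Theorem 2.

## 2 Preliminaries

An *oracle* is a function $\mathcal O:\{0,1\}^*\to\{0,1\}$. It is *random* if its values are independent fair bits. We write $\langle\cdot\rangle$ for an efficient injective encoding of tuples.

In query lower bounds the algorithm has unlimited computing power. By averaging over its coins, we may assume that it is deterministic, and we may also assume that it never repeats a query. A *history* is an initial segment of its sequence of queries and answers.

**Observation 4.** *Conditioned on a history, the unqueried values of a random oracle are independent fair bits.*

A commitment scheme is *perfectly hiding* if the view of every receiver, however powerful, has the same distribution for both bits. The view consists of the receiver's coins and the messages of the commit phase. The scheme is *computationally binding* if a polynomial-time sender can produce accepted openings to both bits only with negligible probability.

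An instance of *End-of-Line* is a directed graph on bit strings of a given length, with all in-degrees and out-degrees at most one. It is specified by procedures that compute successors and predecessors, together with a vertex of in-degree zero and out-degree one. A solution is any other vertex of total degree one. The class $\mathrm{PPAD}^{\mathcal O}$ consists of the search problems that reduce to End-of-Line when the reduction and the two procedures run in polynomial time with access to $\mathcal O$.

We use three *tests* on a string $u\in\{0,1\}^3$:
$$\mathsf A:\ u_1=u_2=0,\qquad \mathsf B:\ u_1=u_3=1,\qquad \mathsf C:\ u_2=0\text{ and }u_3=1 .$$
Each test reads only two of the three bits. The tests passed by each string are as follows.

| $u$ | $000$ | $111$ | $001$ | $101$ | any other |
|---|---|---|---|---|---|
| tests passed | $\mathsf A$ | $\mathsf B$ | $\mathsf A,\mathsf C$ | $\mathsf B,\mathsf C$ | none |

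**Observation 5.** *For every $u\in\{0,1\}^3$,*
$$\mathbf 1[u_1=u_2=u_3]=\mathbf 1[u\text{ passes }\mathsf A]+\mathbf 1[u\text{ passes }\mathsf B]-\mathbf 1[u\text{ passes }\mathsf C].$$

## 3 Perfect hiding by cancellation

We give two constructions. The first cancels the dependence on the committed bit by a rare and expensive branch. In the second, the cancellation takes place only in the analysis. The two subsections are independent of each other.

### 3.1 First construction

We start from the theorem of Haitner, Nguyen, Ong, Reingold and Vadhan [HNORV09]. It states that one-way functions imply a computationally binding bit commitment scheme with polynomial-time parties, in which honest openings are accepted and the views of any receiver for the two bits are at negligible total variation distance.

By raising small security parameters to a fixed constant, we may assume that this distance is always at most $1/2$. We may also assume that the number of rounds and the message lengths are fixed. Let $M=\mathrm{poly}(n)$ bound the sender's running time and the total communication.

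A partial transcript has the form $\tau=(x_1,y_1,\dots,x_i,y_i)$, where the $x$'s come from the receiver. Call a function $\pi\ge 0$ on partial transcripts a *strategy* if
$$\pi(\emptyset)=1,\qquad \sum_y\pi(\tau,x,y)=\pi(\tau)\quad\text{for all incomplete }\tau\text{ and all }x.$$
Every sender defines a strategy, namely the probability that it answers $y_1,\dots,y_i$ when fed $x_1,\dots,x_i$. Conversely, a strategy is played by answering $y$ with probability $\pi(\tau,x,y)/\pi(\tau)$. Against a deterministic receiver, a complete transcript $\tau$ has probability $\pi(\tau)$ if it is consistent with that receiver, and probability zero otherwise.

Let $\pi_0,\pi_1$ be the honest strategies for the two bits, and put $\delta=\pi_0-\pi_1$. We first find a strategy that dominates $|\delta|$. This is a classical case of the duality for strategy norms [Gut12].

Put $v(\tau)=|\delta(\tau)|$ for complete transcripts, and $v(\tau)=\max_x\sum_y v(\tau,x,y)$ for incomplete ones. The triangle inequality gives $v\ge|\delta|$ everywhere. The value $v(\emptyset)$ is the largest $\ell_1$ distance between the two views of a deterministic receiver, so $v(\emptyset)\le1$. Define $\nu(\emptyset)=1$ and
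$$\nu(\tau,x,y)=v(\tau,x,y)+\mathbf 1[y=0\cdots0]\Big(\nu(\tau)-\sum_{y'}v(\tau,x,y')\Big).$$
By induction $\nu\ge v$, and $\nu$ is a strategy. It follows that
$$\pi_b'=\nu-(-1)^b\delta$$
is a strategy for each bit $b$. Its dependence on $b$ is twice that of $\pi_b$, with the opposite sign. We amplify this factor of two with the XOR construction of Sahai and Vadhan [SV03].

> **Algorithm 1: committing to $b$, with an odd parameter $t$**
>
> 1. Choose uniform bits $b_1,\dots,b_t$ subject to $b_1\oplus\dots\oplus b_t=b$.
> 2. With probability $2^t/(2^t+1)$, commit to $b_1,\dots,b_t$ in sequence using the original scheme. To open, open all $t$ commitments.
> 3. Otherwise, tabulate $\pi'_0$ and $\pi'_1$, and play $\pi'_{b_1},\dots,\pi'_{b_t}$ in sequence. When asked to open, report failure.

*Proof of Theorem 3.* Write $\bar\pi=(\pi_0+\pi_1)/2$, so that $\pi_b=\bar\pi+(-1)^b\delta/2$. The product of the signs $(-1)^{b_i}$ over a nonempty proper subset of the indices has mean zero. As $t$ is odd, Steps 2 and 3 therefore give complete transcripts the weights
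$$\bar\pi^{\otimes t}+(-1)^b2^{-t}\delta^{\otimes t}\qquad\text{and}\qquad \nu^{\otimes t}-(-1)^b\delta^{\otimes t},$$
respectively. Their mixture is $(2^t\bar\pi^{\otimes t}+\nu^{\otimes t})/(2^t+1)$, which does not depend on $b$. This proves perfect hiding.

The tables in Step 3 are computed by enumerating coins and transcripts. Their entries are multiples of $2^{-M}$, so all probabilities are rational and can be sampled exactly. Step 3 takes expected time at most $t\,2^{CM}$ for a constant $C$. Let $t$ be the least odd integer that is at least $CM+n$. Then the sender runs in expected polynomial time, and it takes Step 3 with probability at most $2^{-n}$.

Finally, openings to both values of $b$ contain openings to both values of some $b_i$. A reduction that guesses $i$ and simulates the other $t-1$ receivers breaks the original scheme, losing a factor $t$ in its success probability. ∎

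### 3.2 Second construction

**Parameters.** For the rest of the paper, put
$$s=16n,\qquad m=10s,\qquad k=6n^2,\qquad K=2km+2k .$$
Let $w$ be the least power of two with $w\ge 2K$. Let $q=2^\kappa$ be the least power of two with $q>3km+k+kw$. Then $q=O(n^5)$, so the field $\mathbb F_q$ and a generator $\gamma$ of its multiplicative group can be found in polynomial time by exhaustive search.

For $i\in[3k]$, the $i$-th *block* is
$$X_i=\{\gamma^j:(i-1)m\le j<im\}.$$
Among the remaining nonzero field elements, fix $k$ points $\zeta_1,\dots,\zeta_k$ and $k$ sets $\Xi_1,\dots,\Xi_k$ of size $w$, with no element used twice.

Let $\mathcal G$ be the set of polynomials over $\mathbb F_q$ of degree at most $K$. The $i$-th *share* of $g\in\mathcal G$ is the vector $a_i(g)\in\mathbb F_q^m$ of its values on $X_i$, in order of increasing exponent.

**The digest.** Hash each share to one bit, $y_i(g)=\mathcal O(\langle 0,n,i,a_i(g)\rangle)$. Divide the $3k$ bits into $k$ consecutive triples, and keep two parities from each triple:
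$$h(g)=\big(y_{3j-2}(g)\oplus y_{3j}(g),\ \ y_{3j-1}(g)\oplus y_{3j}(g)\big)_{j\in[k]}\in\{0,1\}^{2k}.$$

We need two further maps. Let $\lambda(g)\in\{0,1\}^{2k}$ consist of the first two bits of each of $g(\zeta_1),\dots,g(\zeta_k)$. For $c\in\{0,1\}^{2k}$ and $j\in[k]$, let $\xi_j(c)$ be the element of $\Xi_j$ indexed by the bits $\mathcal O(\langle 1,n,c,j,e\rangle)$ for $1\le e\le\log_2w$.

> **Algorithm 2: computing $F_n^{\mathcal O}(b,r)$**
>
> 1. Let $g\in\mathcal G$ have constant term $b$, and read its other $K$ coefficients from $r\in\{0,1\}^{\kappa K}$.
> 2. Set $c=h(g)\oplus\lambda(g)$.
> 3. Output $\big(c,\ g(\xi_1(c)),\dots,g(\xi_k(c))\big)$.

Thus $N=\kappa K$ and $\ell=2k+\kappa k$.

To analyze the digest, fix a target $c=(c_{j,1},c_{j,2})_{j\in[k]}$ and put
$$u^{j}(g)=\big(y_{3j-2}(g)\oplus c_{j,1},\ \ y_{3j-1}(g)\oplus c_{j,2},\ \ y_{3j}(g)\big).$$
Then $h(g)=c$ if and only if every $u^j(g)$ is $000$ or $111$.

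For $\theta\in\{\mathsf A,\mathsf B,\mathsf C\}^k$, say that $g$ *passes* $\theta$ if $u^j(g)$ passes $\theta_j$ for all $j$. This depends only on the shares with indices in a set $R(\theta)\subseteq[3k]$ of size $2k$, namely those that the tests read. Let $\operatorname{sgn}(\theta)$ be $+1$ if $\theta$ has an even number of entries $\mathsf C$, and $-1$ otherwise. Multiplying Observation 5 over the triples gives
$$\mathbf 1[h(g)=c]=\sum_\theta\operatorname{sgn}(\theta)\,\mathbf 1[g\text{ passes }\theta].\tag{1}$$

**Lemma 6.** *Fix any oracle, and any set $\Xi\subseteq\mathbb F_q$ of at most $2k+1$ points outside the blocks. For uniform $g\in\mathcal G$, the restriction $g|_\Xi$ is uniform and independent of $h(g)$.*

*Proof.* Fix $c$ and $\theta$. The blocks indexed by $R(\theta)$, together with $\Xi$, contain at most $2km+2k+1=K+1$ points. By interpolation, the values of $g$ at these points are independent and uniform. Hence, for every $\eta\in\mathbb F_q^\Xi$,
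$$\Pr[g\text{ passes }\theta,\ g|_\Xi=\eta]=q^{-|\Xi|}\Pr[g\text{ passes }\theta].$$
Multiply by $\operatorname{sgn}(\theta)$ and sum over $\theta$. By (1), we get $\Pr[h(g)=c,\ g|_\Xi=\eta]=q^{-|\Xi|}\Pr[h(g)=c]$. ∎

**Proposition 7.** *For every oracle and every bit $b$, the output of Algorithm 2 on a uniform $r$ is exactly uniform.*

*Proof.* Fix a possible output $(c,\eta_1,\dots,\eta_k)$. Since the oracle and $c$ are fixed, so is the set
$$\Xi=\{0,\zeta_1,\dots,\zeta_k,\xi_1(c),\dots,\xi_k(c)\}.$$
It consists of $2k+1$ distinct points outside the blocks. By Lemma 6, for uniform $g\in\mathcal G$ the four random variables $g(0)$, $\lambda(g)$, $(g(\xi_j(c)))_j$ and $h(g)$ are independent, and the first three are uniform. The probability of the given output is therefore
$$\Pr\big[\lambda(g)=c\oplus h(g),\ g(\xi_j(c))=\eta_j\text{ for all }j\ \big|\ g(0)=b\big]=2^{-2k}q^{-k}=2^{-\ell}.\qquad∎$$

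## 4 List recovery of folded Reed–Solomon codes

An adversary can choose any $2k$ shares freely and interpolate a polynomial through them. The next lemma says that even a large supply of shares can be assembled into few polynomials if $5k/2$ shares are required. It is a special case of the list recovery bound of [GR08]. We include their argument with our parameters.

Put $L=q^s$, and note that $\log_2L=O(n\log n)$.

**Lemma 8.** *Let $n\ge12$, and let $\mathcal M\subseteq[3k]\times\mathbb F_q^m$ have size at most $2^{n+1}$. Fewer than $L$ polynomials $g\in\mathcal G$ satisfy $(i,a_i(g))\in\mathcal M$ for at least $5k/2$ indices $i$.*

*Proof.* Let $W\subseteq\mathbb F_q^s$ be the set of all runs of $s$ consecutive entries of vectors that occur in $\mathcal M$. Then $|W|\le2^{n+1}m\le2^{2n}$.

*Interpolation.* We look for a nonzero $Q\in\mathbb F_q[Y_1,\dots,Y_s]$ of total degree at most $11s$ that vanishes to order $10s$ on $W$. This means that for each $p\in W$, the polynomial $Q(p+Y)$ has no monomial of degree less than $10s$. There are $\binom{12s}{s}$ coefficients, and each point imposes $\binom{11s-1}{s}$ homogeneous linear conditions. Since $(12/11)^8>2$,
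$$\binom{12s}{s}\Big/\binom{11s-1}{s}=\prod_{j=1}^s\frac{11s+j}{10s+j-1}\ge\Big(\frac{12}{11}\Big)^{16n}>2^{2n}\ge|W| .$$
So such a $Q$ exists.

*An equation for $g$.* Let $g$ be as in the statement, and put
$$Q_g(X)=Q\big(g(X),g(\gamma X),\dots,g(\gamma^{s-1}X)\big).$$
Its degree is at most $11sK=220ks^2+22ks\le225ks^2$.

If $(i,a_i(g))\in\mathcal M$, then $X_i$ contains at least $m-s+1>9s$ points $x$ with $(g(x),\dots,g(\gamma^{s-1}x))\in W$. For each such $x$, the polynomial $(X-x)^{10s}$ divides $Q_g$. Counted with multiplicity, this gives more than $(5k/2)(9s)(10s)=225ks^2$ roots. Hence $Q_g=0$.

*Counting the solutions.* Let $\alpha$ be a root of $X^{q-1}-\gamma$ in an extension field. Then $\alpha^{q^j}=\gamma^j\alpha$ for all $j$, so $\alpha$ has $q-1$ distinct conjugates and has degree $q-1>K$ over $\mathbb F_q$. It follows that $g\mapsto g(\alpha)$ is injective on $\mathcal G$. Moreover, $g(\gamma^j\alpha)=g(\alpha)^{q^j}$.

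The equation $Q_g(\alpha)=0$ now says that $g(\alpha)$ is a root of
$$Q\big(Y,Y^q,\dots,Y^{q^{s-1}}\big).$$
Every variable has degree at most $11s<q$ in $Q$, so distinct monomials of $Q$ become distinct powers of $Y$. This univariate polynomial is therefore nonzero, and its degree is less than $q^s=L$. ∎

## 5 Collision resistance from list recovery

Consider an algorithm that queries a random oracle. A query of the form $\langle0,n,i,a\rangle$ is a *share query*. Call $g\in\mathcal G$ *ripe* once at least $5k/2$ of the bits $y_1(g),\dots,y_{3k}(g)$ have been queried. Number the polynomials $g_1,g_2,\dots$ in the order in which they become ripe, breaking ties lexicographically.

**Lemma 9.** *Let $n\ge12$, and suppose that the algorithm makes at most $2^{n+1}$ share queries. Then fewer than $L$ polynomials become ripe. Moreover, conditioned on any history that ends with the query making $g_\beta$ ripe, every $c\in\{0,1\}^{2k}$ satisfies*
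$$\Pr[h(g_\beta)=c]\le2^{-n^2}.$$

*Proof.* The first claim is Lemma 8. For the second, note that the history determines $g_\beta$. A query reveals at most one of the bits $y_i(g_\beta)$, so exactly $k/2$ of them are still unqueried. These lie in at least $k/6=n^2$ different triples.

Flipping any one bit of a triple changes its pair of parities. By Observation 4, each of these triples matches its part of $c$ with probability at most $1/2$, independently of the others. ∎

We can now finish the proof of the main theorem.

*Proof of Theorem 1.* Algorithm 2 runs in polynomial time, and Part 1 is Proposition 7.

For Part 2, we strengthen the adversary in two ways. First, a query of the form $\langle1,n,c,\cdot,\cdot\rangle$ reveals all of $\xi_1(c),\dots,\xi_k(c)$ at once. We call this the *challenge query for $c$*. Second, before it stops, the adversary evaluates Algorithm 2 on its two outputs. It now makes at most $2^n+6k+2\le2^{n+1}$ queries. We consider two events.

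- $E_1$: for some $c$, a polynomial $g$ becomes ripe after the challenge query for $c$, and $h(g)\oplus\lambda(g)=c$.
- $E_2$: for some $c$, two distinct polynomials that were ripe before the challenge query for $c$ agree on all of $\xi_1(c),\dots,\xi_k(c)$.

To bound $E_1$, fix the position of the challenge query in the sequence of queries, and fix the index $\beta$ of the polynomial. When $g_\beta$ becomes ripe, the history determines $c\oplus\lambda(g_\beta)$. Lemma 9 and a union bound give $\Pr[E_1]\le2^{n+1}L\,2^{-n^2}$.

To bound $E_2$, condition on the history just before a challenge query. The points $\xi_j(c)$ are then independent and uniform in their sets $\Xi_j$. Two distinct members of $\mathcal G$ agree on at most $K\le w/2$ points, so they agree on all $k$ challenge points with probability at most $2^{-k}$. Hence $\Pr[E_2]\le2^{n+1}L^2\,2^{-k}$.

A collision consists of distinct $g,g'\in\mathcal G$ that have the same value $c$ in Step 2 and agree on all $\xi_j(c)$. By the end of the run both are ripe, and the challenge query for $c$ has been made. If both were ripe before that query, then $E_2$ occurs. Otherwise $E_1$ occurs. Since $\log_2L=O(n\log n)$, the success probability is at most $2^{-n^2+O(n\log n)}$. This is at most $2^{-n^2/2}$ for large $n$. ∎

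### 5.1 Perfect zero-knowledge arguments

We combine our commitments with a standard protocol based on masked truth tables, in the style of Brassard, Chaum and Crépeau [BCC88]. The prover is given a witness, and the simulator uses the verifier as a black box.

**Corollary 10.** *Every language in NP has a perfect zero-knowledge argument, against arbitrary verifiers, in each of the following settings.*

1. *In the random oracle model, with prover, verifier and simulator running in worst-case polynomial time. Completeness is perfect. For every oracle, the simulator reports failure with probability at most $2^{-n}$, and conditioned on not failing its output is distributed exactly as the verifier's view. It does not program the oracle. For large $n$, a prover making $2^{n/2}$ queries convinces the verifier of a given false statement with probability at most $2^{1-n}$.*
2. *Assuming one-way functions, with prover and simulator running in expected polynomial time, and with negligible completeness and soundness errors.*

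*Proof.* It suffices to treat a 3-CNF formula of size at most $n$, with clauses $C_j$ on three distinct variables each. For an assignment $x$, let $x|_j$ be its restriction to the variables of $C_j$. A prover with a satisfying assignment $x$ repeats the following round $n$ times.

- It picks a uniform mask $\rho$ and commits to every entry of the tables $T_j(u)=C_j(u\oplus\rho|_j)$, for $u\in\{0,1\}^3$.
- The verifier sends a uniform bit $e$. Malformed messages are treated as a fixed default.
- If $e=0$, the prover reveals $\rho$ and opens all entries, and the verifier checks the tables. If $e=1$, the prover reveals $z=x\oplus\rho$ and opens the entries $T_j(z|_j)$, and the verifier checks that they equal $1$.

Completeness fails only if a commitment cannot be opened.

*Soundness.* Suppose that the formula is unsatisfiable and that both challenges are answered acceptably in some round. The assignment $z\oplus\rho$ violates some clause $C_j$, so the entry $T_j(z|_j)$ has been opened both ways. By trying both challenges in each round, a reduction finds such a double opening whenever such a round occurs. The probability that the verifier accepts with no such round is at most $2^{-n}$.

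In the first setting the reduction makes at most $(n+1)2^{n/2}+\mathrm{poly}(n)\le2^n$ queries, so Theorem 1 applies. In the second, it guesses which commitment is opened both ways, and Theorem 3 applies.

*Simulation.* Fix the verifier's coins. In each round the simulator guesses $e$ uniformly. For the guess $0$ it acts as the prover, which requires no witness. For the guess $1$ it commits to all-ones tables and picks $z$ uniformly. It keeps the attempt if the verifier's challenge equals the guess, and otherwise rewinds.

In a real round, $z$ is uniform and the entries opened on challenge $1$ equal $1$. By perfect hiding, each unopened commitment contributes a factor to the probability of the transcript that does not depend on its bit. So one attempt produces and keeps each possible transcript of the round with exactly half of its real probability. An attempt therefore succeeds with probability exactly $1/2$, and a successful attempt has exactly the right distribution.

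In the second setting we repeat until success. In the first we allow $2n$ attempts per round. A round then fails with probability $4^{-n}$ whatever the preceding view, so conditioning on no failure introduces no bias. The total failure probability is at most $n4^{-n}\le2^{-n}$. ∎

## 6 Hardness of PPAD relative to a random oracle

By Lemma 6, each digest has as many preimages with constant term $1$ as with constant term $0$. In particular, the zero polynomial is never the only preimage of its digest. We turn this counting argument into a graph whose endpoints are these preimages, and then show that a second preimage is hard to find.

For $\sigma\in\{0,1\}^n$, define $h_\sigma$ as we defined $h$, but with share queries $\langle2,\sigma,i,a\rangle$. We say that these queries have *label* $\sigma$. Lemma 9 holds for each $h_\sigma$.

### 6.1 The graph

Fix any oracle and any $\sigma$. Take the target $c=h_\sigma(0)$, the digest of the zero polynomial, and define $u^j(g)$ and passing as in Section 3.2. The *active* vertices are the pairs
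$$(g,\theta)\in\mathcal G\times\{\mathsf A,\mathsf B,\mathsf C\}^k\quad\text{such that}\quad g(0)\in\{0,1\}\ \text{ and }\ g\text{ passes }\theta .$$
They are encoded by strings of length $O(n^3\log n)$, and all other strings of that length are isolated vertices. The *sign* of an active vertex is $(-1)^{g(0)}\operatorname{sgn}(\theta)$. We define two matchings on the active vertices.

**The first matching changes the polynomial.** Put
$$z_\theta(X)=\prod_{i\in R(\theta)}\ \prod_{x\in X_i}(1-X/x).$$
This polynomial has degree $2km\le K$ and constant term $1$, and it vanishes on every block that $\theta$ reads. So if $(g,\theta)$ is active, then $(g+z_\theta,\theta)$ is active and has the opposite sign. We match these two vertices. Since the field has characteristic two, this defines a perfect matching.

**The second matching changes one test.** Let $(g,\theta)$ be active with $h_\sigma(g)\ne c$. Let $j$ be the least index for which $u^j(g)$ is neither $000$ nor $111$. Since $u^j(g)$ passes $\theta_j$, the table in Section 2 shows that it passes exactly two tests, one of which is $\mathsf C$.

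Replace $\theta_j$ by the other of these two tests. This gives an active vertex of the opposite sign, and doing it again returns to $(g,\theta)$. We obtain a matching that covers exactly the active vertices with $h_\sigma(g)\neq c$.

Direct the edges of the first matching from positive to negative vertices, and those of the second from negative to positive vertices.

**Proposition 11.** *For every oracle, this graph is an instance $I_\sigma^{\mathcal O}$ of End-of-Line, with successors and predecessors computable in polynomial time. Every solution has the form $(g,\theta)$ with $g\ne0$ and $h_\sigma(g)=h_\sigma(0)$.*

*Proof.* An active vertex has one edge from the first matching and at most one from the second. If it has both, one enters it and the other leaves it. So all in-degrees and out-degrees are at most one. Activity and both partners can be computed in polynomial time, after querying the shares of $0$ and of $g$.

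The vertices of total degree one are exactly the active pairs with $h_\sigma(g)=c$. For such a polynomial $g$, every $u^j(g)$ is $000$ or $111$. Hence $g$ passes exactly one $\theta$, and this $\theta$ has no entry $\mathsf C$.

In particular, there is exactly one active vertex with $g=0$. It is positive and has no edge from the second matching, so it has in-degree zero and out-degree one. We take it as the given source. Every other vertex of total degree one has $g\neq0$ and $h_\sigma(g)=c$. ∎

### 6.2 The lower bound

*Proof of Theorem 2.* For Part 1, modify the algorithm to query all shares of the zero polynomial at the start, and all shares of the polynomial in its output at the end. It then makes at most $2^n+6k\le2^{n+1}$ queries.

A nonzero $g\in\mathcal G$ has at most $K$ roots, so at most $K/m<5k/2$ of its shares are zero. Thus no nonzero polynomial becomes ripe during the first $3k$ queries. After these queries, the history determines $c=h_\sigma(0)$.

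By Lemma 9, the probability that some nonzero ripe polynomial has digest $c$ is at most $L\,2^{-n^2}$. For large $n$ this is at most $\varepsilon:=2^{-n^2/2}$. The output polynomial is ripe, so Part 1 follows from Proposition 11.

For Part 2 we use a standard direct product argument for decision trees (see [NRS99]). Let $t=\lceil2^{n/2}\rceil$. Fix a circuit with at most $2^{n/4}$ wires and a set $\Sigma\subseteq\{0,1\}^n$ of size $t$. Running the circuit on all $\sigma\in\Sigma$ takes at most $2^n$ queries in total.

At any moment of this run, let $p_\sigma$ be the best possible conditional probability of solving $I_\sigma^{\mathcal O}$, given the answers so far, using what remains of a budget of $2^n$ queries with label $\sigma$. Initially $p_\sigma\le\varepsilon$ by Part 1. Different labels use disjoint parts of the oracle. So a query changes at most one $p_\sigma$, and by optimality it does not increase that value in expectation. Hence $\prod_{\sigma\in\Sigma}p_\sigma$ is a supermartingale.

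At the end of the run, the $t$ success events are conditionally independent, and their conditional probabilities are at most the respective $p_\sigma$. The circuit therefore solves all instances in $\Sigma$ with probability at most $\varepsilon^t$.

There are $2^{O(n2^{n/4})}$ circuits and at most $2^{nt}$ sets $\Sigma$. So the probability that some circuit solves $t$ instances is at most
$$2^{O(n2^{n/4})}\cdot2^{nt}\cdot2^{-n^2t/2}.$$
This is summable in $n$, and the Borel–Cantelli lemma gives Part 2.

The problem of solving $I_\sigma^{\mathcal O}$ on input $\sigma$ lies in $\mathrm{PPAD}^{\mathcal O}$. A polynomial-time algorithm for it would give circuits of polynomial size, which proves the last assertion. ∎

**Remark 12.** Bitansky and Gerichter [BG20] give a problem in PLS that is hard on average relative to a random oracle. Take one of their instances and one of ours, on disjoint parts of the oracle, and ask for a solution to either. This problem lies in both classes, and any solver succeeds on one of the two parts with at least half of its overall success probability. So $\mathrm{PLS}\cap\mathrm{PPAD}$, the class that captures gradient descent [FGHS21], is also hard on average relative to a random oracle.
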